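\documentclass[12pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{\bf The Cost of Unknown Sub-Alphabets in\\ Large-Alphabet Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-3em}
\begin{abstract}
A context model over a large alphabet $\cX$ has to discover which few symbols can follow each context.
With one Sparse Sequential Dirichlet Coder per context, each discovery costs about $\log_2|\cX|$ bits.
This paper determines how much of that cost can be saved by sharing information between contexts of a fixed order $k$.
We describe a simple back-off coder, bound its overhead on every individual sequence, and prove a lower bound that applies to all coders.
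The bounds agree to leading order for large alphabets and small sub-alphabets, provided the number of contexts is neither very small nor close to $|\cX|^k$ and the sequence is somewhat longer than that number.
For example, fix integers $a\geq2$ and $1\leq\gamma<k$, and consider sequences of length $|\cX|^{\gamma+1}$ with at most $|\cX|^\gamma$ contexts, each followed by at most $a$ different symbols.
As $|\cX|\to\infty$, the fraction of the cost that can be saved in the worst case tends to exactly $a^{-\gamma}-a^{-k}$.
Under the same restrictions we obtain the minimax redundancy of sparse Markov sources with unknown support.
\end{abstract}

\section{Introduction}

Imagine coding a sequence $x_{1:n}$ over an alphabet $\cX$ of size $D$, predicting each symbol from the $k$ symbols before it.
Say that $N$ different contexts occur, and that context $s$ occurs $n_s$ times and is followed by the symbols of a small set $\cA_s\subseteq\cX$.
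Put $E:=\sum_s|\cA_s|$ and $L:=\log D$, with all logarithms to base $2$.
An oracle who knew the sets $\cA_s$ could run the Sequential Dirichlet Estimator of \citet{kt81} over $\cA_s$ in each context.
Without that knowledge, we can run the Sparse Sequential Dirichlet Estimator of \citet{vh12} instead.
By their Theorem 1, the overhead relative to the oracle is at most
\begin{equation}\label{eq:separate}
EL+\sum_s\log n_s .
\end{equation}
The sub-alphabet weighting method of \citet{tsw93} and the adaptive estimator of \citet{hutter13} have bounds containing $\sum_s\log\binom{D}{|\cA_s|}$.
For small sub-alphabets this is again $EL$ to leading order.

In a single context there is no way around naming the symbols.
However, Veness and Hutter were motivated by context models, and they left the use of their estimator inside such models as future work.
In that setting it is not clear what the right cost is.
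Contexts overlap, so the sets $\cA_s$ cannot be chosen independently of each other without creating more contexts.
Practical methods exploit the dependence by consulting shorter contexts when a new symbol appears \citep{cw84,moffat90,kn95}.
How far below $EL$ can any such method go?

This paper answers the question for large alphabets.
Suppose that $|\cA_s|\leq a$ for every $s$, where $a\geq2$, and let
\begin{equation}\label{eq:psi}
\Psi:=\sum_{j=1}^k a^{1-j}(L-\lambda_j),
\qquad
\lambda_j:=\min\big\{L,\,[\log N-(j-1)L]^+\big\},
\end{equation}
where $[z]^+:=\max\{z,0\}$.
We give a sequential coder, which is told only $k$ and $\cX$, whose overhead on every sequence is at most
\begin{equation}\label{eq:headline}
EL-(E-N)\Psi+O(E+L).
\end{equation}
Thus each of the $E-N$ free parameters of the model earns a rebate of $\Psi$ bits.
Our main result, Theorem \ref{thm:main}, shows that no coder can guarantee a larger rebate.
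With $B:=ak\log(nD)$, it determines the minimax overhead and the minimax redundancy to within $O(E\log B)$ bits.
It assumes that $N$, $D/N^{1/k}$ and $n/N$ are all at least a fixed power of $B$, and that at least $N/B$ free parameters are allowed.
For fixed $a$ and $k$, and $n$ polynomial in $D$, the error is $O(E\log\log D)$ while the main term has order $E\log D$.

Redundancy bounds for Markov sources \citep{davisson83,rissanen84,tjw18} have concentrated on the cost of learning the transition probabilities.
The cost of learning a sparse support is closer to the problem of storing a subgraph of the de Bruijn graph.
The representation of \citet{boss12} uses about $L+O(1)$ bits per edge.
\citet{chikhi14} prove lower bounds over a four-letter alphabet, including a tight one for simple paths.
We are not aware of an earlier result that gives the dependence on the out-degree and on the number of contexts.
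Corollary \ref{cor:count} states our result in these terms.

\section{Preliminaries}

Fix an order $k\geq1$ and a symbol $0\in\cX$, and pad every string on the left with zeros.
The \emph{contexts} of $x_{1:n}$, $n\geq1$, are the strings $x_{i-k:i-1}$ for $1\leq i\leq n$, and its \emph{transitions} are the strings $x_{i-k:i}$.
Both are counted without repetition.
The \emph{sub-alphabet} $\cA_s$ is the set of symbols $y$ for which $sy$ is a transition, and the \emph{excess} is $\sum_s(|\cA_s|-1)$.
We view a transition $sy$ as the edge of the de Bruijn graph on $\cX^k$ that leads from $s$ to the last $k$ symbols of $sy$.

A sequence is \emph{$(N,b,a)$-sparse} if it has at most $N$ contexts, excess at most $b$, and no sub-alphabet larger than $a$.
We use the same term for a subgraph of the de Bruijn graph, reading out-degree for $|\cA_s|$.
An order-$k$ Markov source started in context $0^k$ is $(N,b,a)$-sparse if the graph of the transitions it can produce is.
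Every sequence produced by such a source is then $(N,b,a)$-sparse too.

A \emph{coding distribution} is a nonnegative function $q$ on $\cX^n$ with total mass at most $1$.
As usual we identify $-\log q(x_{1:n})$ with the code length.
After $t$ symbols, the Sequential Dirichlet Estimator $\rho_\cA$ gives probability $(c+\frac12)/(t+\frac{|\cA|}2)$ to a symbol of $\cA$ that has occurred $c$ times.
For every memoryless source $\mu$ and every $z\in\cA^t$ with $t\geq1$, it satisfies \citep{tsw93}
\begin{equation}\label{eq:kt}
\log\frac{\mu(z)}{\rho_\cA(z)}\leq\frac{|\cA|-1}{2}\log t+|\cA|-1 .
\end{equation}
The oracle assigns to $x=x_{1:n}$ the value $\rho^*(x):=\prod_s\rho_{\cA_s}(x|_s)$, where $x|_s$ is the subsequence of symbols that occur in context $s$.
The \emph{overhead} of $q$ on $x$ is $\log(\rho^*(x)/q(x))$.

The weights $a^{1-j}$ in Equation \ref{eq:psi} are decreasing, so a budget of $\log N$ is best spent on the smallest indices first. Hence
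\begin{equation}\label{eq:psimin}
\Psi=\min\Big\{\sum_{j=1}^k a^{1-j}[L-z_j]^+ \;:\; z_j\geq0,\ \sum_{j=1}^k z_j\leq\log N\Big\}.
\end{equation}
In particular $0\leq\Psi\leq2L$, and $\Psi$ does not increase with $N$.
All constants hidden by $O(\cdot)$ in the statements and proofs below are absolute.

\section{Shared Sparse Dirichlet Distribution}

We keep the form of the estimator of \citet{vh12}, which chooses between a Dirichlet prediction over the symbols already seen and an escape to a new symbol.
We change the escape probability, and we change how the new symbol is named.

The coder maintains a list of strings of length $k+1$.
Initially the list holds one \emph{dummy} entry $0^{k+1}$, and each transition is appended after its first occurrence.
For $|v|\leq k$, let $C(v)$ be the number of entries that end in $v$.
For $|u|<k$, let $M(u):=\sum_{y\in\cX}C(uy)$.

\begin{defn}
Suppose that the current context $s$ has occurred $t$ times before and has been followed by $r$ different symbols, and that $y$ has followed it $c$ times.
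The Shared Sparse Dirichlet distribution $\zeta$ gives $y$ the conditional probability
\[
\alpha\,\beta(y\,|\,s)\quad\text{if }c=0,
\qquad\qquad
(1-\alpha)\,\frac{c+\frac12}{t+\frac r2}\quad\text{if }c>0 .
\]
Here $\alpha:=1$ if $t=0$ and $\alpha:=\big(\frac{r}{r+2t}\big)^{3/2}$ otherwise, and
\[
\beta(y\,|\,s):=\frac1{2D}+\sum_{j=1}^k2^{-j-1}\,\frac{C(u_jy)}{M(u_j)},
\]
where $u_j$ is $s$ without its first $j$ symbols and $0/0:=0$.
\end{defn}

These probabilities sum to at most $1$, so $\zeta$ is a coding distribution for every $n$.
The idea of counting distinct transitions, instead of occurrences, in the shorter contexts comes from update exclusion \citep{moffat90} and from \citet{kn95}.
\citet{hutter13} showed that an escape probability which grows with $r$ can save about $\log r!$ bits, and our choice of $\alpha$ has the same purpose.

\paragraph{Computational Properties.}

Store with each transition its count and a pointer to the next context, and keep $C$ and $M$ in a trie of reversed contexts.
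A repeated transition then takes $O(1)$ dictionary and arithmetic operations, and a new one takes $O(k)$.
So $\zeta(x_{1:n})$ can be computed incrementally with $O(n+kE)$ operations and $O(kE)$ words of memory.

\paragraph{Analysis.}

Fix $x=x_{1:n}$ with exactly $N$ contexts and $E$ transitions.
Let $S$ be the sum of $-\log\beta(y\,|\,s)$ over all transitions $sy$, each evaluated at its first occurrence.
We begin by showing that everything other than $S$ is cheap.

\begin{lem}\label{lem:escape}
The overhead of $\zeta$ on $x$ is at most $S+3E-\sum_s\log(|\cA_s|!)$.
\end{lem}
\begin{proof}
Fix a context $s$, and put $m:=|\cA_s|$ and $z:=x|_s$.
Let $\pi_t$ be the product of the conditional probabilities that $\zeta$ gives to $z_1,\dots,z_t$, with the factors $\beta$ left out.
Let $\omega_t:=r!\,\rho_U(z_{1:t})$, where $U$ is the set of symbols in $z_{1:t}$ and $r=|U|$.
Then $\pi_1=\omega_1=1$.

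If $z_{t+1}\in U$, the ratio $\pi_t/\omega_t$ is multiplied by $1-\alpha$.
This is at least $4^{-\alpha}$, because $r\leq t$ gives $\alpha\leq\frac12$.
If $z_{t+1}\notin U$, then $\pi_{t+1}=\alpha\pi_t$.
Using $\frac{p}{p+1}\leq\sqrt{p/(p+2)}$ and telescoping, we also have
\[
\frac{\omega_{t+1}}{\omega_t}
=\frac{r+1}{r+1+2t}\prod_{i=0}^{t-1}\frac{r+2i}{r+2i+1}
\leq\frac{2r}{r+2t}\sqrt{\frac{r}{r+2t}}=2\alpha ,
\]
so the ratio is at worst halved.
There are fewer than $m$ steps of the second kind.
The values of $\alpha$ for $t\geq1$ sum to at most $\int_0^\infty(\frac{m}{m+2t})^{3/2}dt=m$.
The final ratio is therefore at least $8^{-m}$.
Multiplying over all contexts proves the lemma.
\end{proof}

The order in which transitions first occur is awkward to work with, and the next lemma lets us choose another.
Consider any ordering of the final list in which the dummy comes first.
The \emph{match} of a transition is its longest suffix of length at most $k$ that is also a suffix of an earlier entry.
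A \emph{tag} for a transition is a nonempty suffix of its match.
Let $P(y\,|\,u)\geq0$ be any numbers with $\sum_yP(y\,|\,u)\leq1$ for each $u$.
Define the \emph{price} of a tag $uy$ with $|u|=k-j$ to be $2j-\log P(y\,|\,u)$, and the price of having no tag to be $L$.

\begin{lem}\label{lem:order}
For any such ordering, and any choice of at most one tag per transition, $S$ is at most $4E$ plus the sum of the $E$ prices.
\end{lem}
\begin{proof}
Let $C$ and $M$ have their final values.
If $C(v)\geq1$, the transitions whose match ends in $v$ are the entries that end in $v$, except for the first of them.
There are $C(v)-1$ of these, whatever the ordering.
Subtracting the corresponding numbers for the one-symbol left extensions of $v$ gives the number of transitions whose match equals $v$.
So the multiset of matches does not depend on the ordering.
The same multiset of tags can therefore be realised in order of first occurrence, and we may assume that this is the given ordering.
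We may also assume that all prices are finite.

Let $n_v$ transitions carry the tag $v=uy$, where $|u|=k-j$.
When the $i$th of them first occurs, the list already has at least $i$ entries ending in $v$: the previous $i-1$, and one that precedes them all.
Its value of $\beta$ is thus at least $2^{-j-1}i/M(u)$.
Put $f_v:=2^{-j}M(u)P(y\,|\,u)$.
Since $n_v!\geq(n_v/e)^{n_v}$, these $n_v$ transitions contribute to $S$ at most
\[
n_v(j+1)+n_v\log\frac{eM(u)}{n_v}
=n_v\big(1+2j-\log P(y\,|\,u)\big)+n_v\log\frac{ef_v}{n_v}.
\]
The last term is at most $f_v\log e$.
For each $j$ we have $\sum_{|u|=k-j}M(u)=E+1$, so $\sum_vf_v\leq E+1$.
An untagged transition contributes at most $1+L$.
Hence $S$ exceeds the sum of the prices by at most $E+(E+1)\log e\leq4E$.
\end{proof}

\begin{thm}\label{thm:upper}
Let $x$ be any sequence with $N$ contexts and $E$ transitions, and let $a\geq2$ be an integer with $|\cA_s|\leq a$ for all $s$. Then
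\[
\log\frac{\rho^*(x)}{\zeta(x)}\leq EL-(E-N)\Psi-\sum_s\log(|\cA_s|!)+15E+2L .
\]
\end{thm}
\begin{proof}
We first arrange the transitions in a tree.
Call a string $w$ a \emph{walk} if all of its transitions are transitions of $x$, and let $\sigma(w)$ be the last $k$ symbols of $0^kw$.
Order walks by length, breaking ties lexicographically.
Call $w$ \emph{canonical} if it is the first walk with its value of $\sigma$.
A prefix of a canonical walk is canonical, since otherwise it could be replaced by an earlier walk.

Represent each transition $sy$ by the walk $w_sy$, where $w_s$ is the canonical walk with $\sigma(w_s)=s$.
Represent the dummy by the empty string.
These $E+1$ strings include all canonical walks and are closed under taking prefixes.
They form a tree with at most $a$ children per node, and the entry represented by a node $w$ consists of the last $k+1$ symbols of $0^{k+1}w$.
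The order on walks gives the ordering that we use in Lemma \ref{lem:order}.

Call a node a \emph{merge} if it is not canonical.
Every merge is a leaf.
The only possible value of $\sigma$ that is not a context is $\sigma(x)$.
So at most $N+1$ nodes are canonical, and there are at least $E-N$ merges.
If $\sigma(x)$ is not a context, then only one node has this value of $\sigma$, and that node is canonical.
Thus $\sigma(\ell)$ is a context for every merge $\ell$.

Next we show that each merge supplies tags to the nodes just above it.
Let $P(y\,|\,u)$ be the fraction of the contexts with prefix $u$ that have prefix $uy$, or $0$ if there are none.
For a merge $\ell$ with $\sigma(\ell)=y_{1:k}$, put $z_j(\ell):=-\log P(y_{k-j+1}\,|\,y_{1:k-j})$.
The fractions telescope, so
\begin{equation}\label{eq:chain}
\sum_{j=1}^kz_j(\ell)=\log N .
\end{equation}
Let $w$ be the canonical walk with $\sigma(w)=\sigma(\ell)$, and let $1\leq j\leq\min\{k,|\ell|\}$.
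Delete the last $j-1$ symbols from $\ell$ and from $w$, obtaining nodes $\tau$ and $\tau'$; take $\tau'$ to be empty if $w$ is too short.
The entries of both nodes end in $y_{1:k-j+1}$.
(If $w$ is too short, this string consists of padding zeros.)
Moreover, $\tau'$ precedes $\tau$.
Indeed, if $|w|<|\ell|$ then $\tau'$ is shorter than the nonempty string $\tau$.
If $|w|=|\ell|$, then the deleted symbols agree, so the first difference between $w$ and $\ell$ survives.
Hence $y_{1:k-j+1}$ is a tag for $\tau$, with price $2j+z_j(\ell)$.

Give every transition its cheapest option, which may be to have no tag, and call $L$ minus the resulting price its \emph{saving}.
Fix $\tau$, and give weight $a^{1-j}$ to each merge that lies $j-1$ levels below it, for $1\leq j\leq k$.
By Kraft's inequality these weights sum to at most $1$.
The saving at $\tau$ is therefore at least the weighted sum of the numbers $[L-2j-z_j(\ell)]^+$.
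Summing over $\tau$, the total saving is at least
\[
\sum_{\ell}\ \sum_{j=1}^{\min\{k,|\ell|\}}a^{1-j}\big([L-z_j(\ell)]^+-2j\big).
\]
Since $\sum_{j\geq1}2ja^{1-j}\leq8$, the terms $2j$ remove at most $8E$.
The terms $a^{1-j}[L-z_j(\ell)]^+$ with $|\ell|<j\leq k$ are missing from the sum, but they total at most $2L\sum_\ell a^{-|\ell|}\leq2L$, again by Kraft's inequality.
By Equations \ref{eq:psimin} and \ref{eq:chain}, the total saving is thus at least $(E-N)\Psi-8E-2L$.
Lemma \ref{lem:order} gives $S\leq EL-(E-N)\Psi+12E+2L$, and Lemma \ref{lem:escape} completes the proof.
\end{proof}

\paragraph{Discussion.}

Since $\binom Dm\geq D^m/(e^mm!)$, the bound is never more than $O(E+L)$ above $\sum_s\log\binom{D}{|\cA_s|}$.
The first term of $\Psi$ is $[L-\log N]^+$.
It reflects the familiar option of naming an old context in place of a symbol, and it vanishes once $N\geq D$.
The other terms arise because a return to an old context constrains the last $k$ symbols, whereas a transition $j-1$ steps back is shared by at most $a^{j-1}$ such returns.
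For instance, if every context has exactly $a$ successors and $N\leq D$, then Equation \ref{eq:headline} becomes
\[
a^{-k}EL+(E-N)\log N+O(E+L).
\]

\section{Lower Bound}

We now show that the rebate $\Psi$ cannot be improved.
From here on $N$, $b$ and $a\geq2$ describe a class, with $N$ and $a$ integers, and $E:=N+b$.
Define the minimax overhead, pointwise redundancy and expected redundancy by
\[
\Delta_n:=\inf_q\max_x\log\frac{\rho^*(x)}{q(x)},\qquad
R_n:=\inf_q\sup_{\mu,x}\log\frac{\mu(x)}{q(x)},\qquad
\bar R_n:=\inf_q\sup_\mu\mathbb E_\mu\log\frac{\mu(x)}{q(x)} .
\]
Here $x$ ranges over the $(N,b,a)$-sparse sequences of length $n$, and $\mu$ over the $(N,b,a)$-sparse sources.
The coding distribution $q$ may depend on all the parameters, including $n$.

\begin{thm}\label{thm:main}
Let $B:=ak\log(nD)$. Suppose that $n\geq B^{20}N$ and
\begin{equation}\label{eq:range}
B^{20}\leq N\leq(D/B^{20})^k,\qquad N/B\leq b\leq(a-1)N .
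\end{equation}
Then
\[
\Delta_n=NL+b\,[L-\Psi]^++O(E\log B),
\]
and both $R_n$ and $\bar R_n$ equal
\[
NL+b\,\Big[L-\Psi+\frac12\log\frac nN\Big]^++O(E\log B).
\]
The distribution $\zeta$ attains all three values to within the stated error.
\end{thm}

The proof builds many graphs on which the argument for Theorem \ref{thm:upper} is tight.
Each consists of a labelled tree whose leaves return to the root.
\citet{chikhi14} also obtain a lower bound from layered forests inside the de Bruijn graph.
Our difficulty is that the leaves must collapse onto few contexts, while the internal nodes must all remain distinct and the labels must remain as free as possible.

\paragraph{Construction.}

Let $B$ be any number with $B\geq akL$ that satisfies Equation \ref{eq:range}.
Then $L\geq20\log B$, so $B\geq40\log B$, which forces $B>256$.
Let $J$ be the least integer with $a^J\geq B^3$, so that $a^J\leq B^4$. Put
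\[
W:=\Big\lfloor\frac{(1-1/B)\,b}{a^J}\Big\rfloor,\qquad
H:=W\,\frac{a^J-1}{a-1},\qquad
K:=\Big\lfloor\frac{N-N/B-H}{W}\Big\rfloor .
\]
Equation \ref{eq:range} gives $N/B^6\leq W\leq N/B^2$ and $H\leq N-N/B$.
Hence $0\leq K\leq B^6$, and
\begin{equation}\label{eq:sizes}
N-2N/B\leq KW+H\leq N-N/B,\qquad (a-1)H\geq b-E/B .
\end{equation}
Next put $L_0:=\lfloor L-11\log B\rfloor$ and $h:=\lceil\log W\rceil$, and for $1\leq j\leq k$ let
\[
\kappa_j:=\min\big\{L_0,\,[h-(j-1)L_0]^+\big\}.
\]
We have $\log N-6\log B\leq h\leq\log N\leq kL_0$ and $L-12\log B\leq L_0\leq L$. Therefore
\begin{equation}\label{eq:kappa}
\sum_{j=1}^k\kappa_j=h,\qquad \kappa_j\geq\lambda_j-12\log B,\qquad\kappa_1\geq8\log B .
\end{equation}

The tree has depth $T:=kL_0+K+J$, and $T+k\leq B^7/4$.
We specify a branching number $m_t$ for each level $1\leq t\leq T$.
\begin{itemize}
\item The first $kL_0$ levels contain $L_0$ members of each residue class modulo $k$. Within the class of $T+1-j$, set $m_t:=2$ for $\kappa_j$ of these levels and $m_t:=1$ for the others.
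\item On the next $K$ levels, set $m_t:=1$.
\item On the last $J$ levels, set $m_t:=a$.
\end{itemize}
The tree in which every node of depth $t-1$ has $m_t$ children has $2^h$ nodes at depth $kL_0$.
Keep $W$ of them, together with their ancestors and descendants, and discard the rest.
The resulting tree has $Wa^J\leq b$ leaves.
It has $H$ nodes at depths $T-J,\dots,T-1$, which we call \emph{active}.

Let $d_t:=1$ for $t\leq0$ and $d_t:=m_td_{t-k}$ for $1\leq t\leq T$.
Then $d_t\leq2^{L_0}a^J\leq D/B^7$.
Since $T+1-j$ is the last level in its residue class,
\begin{equation}\label{eq:digits}
d_{T+1-j}\geq2^{\kappa_j}\quad(1\leq j\leq k),\qquad\prod_{j=1}^kd_{T+1-j}=2^ha^J .
\end{equation}

We label the tree in two stages.
First, each node of depth $1\leq t<T$ receives a \emph{digit} from $\{1,\dots,d_t\}$.
The \emph{window} of a node is the string of the last $k$ digits on the path to it, padded with ones.
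We work down the tree, keeping the windows at each depth distinct.
To label depth $t$, group the nodes of depth $t-1$ by the last $k-1$ digits of their windows.
Members of a group differ in their digit from depth $t-k$.
A group therefore has at most $d_{t-k}$ members and at most $d_t$ children.
Give the children of each group distinct digits in any way; the windows at depth $t$ are then distinct.
The leaves receive digits from the smaller range $\{1,\dots,d^*\}$, where
\[
d^*:=\lfloor2^{\kappa_1}/a^J\rfloor\geq2^{\kappa_1}/B^5\geq a ,
\]
subject only to siblings having distinct digits.

Second, we turn digits into symbols.
Fix $T$ disjoint blocks of nonzero symbols, one for each depth, each of size $D':=\lceil D/B^7\rceil$.
There is room for them because $T\leq B^7/4$.
Within the block for depth $t$, fix disjoint sets of symbols, one set for each digit.
These sets have size $\lfloor D'/d_t\rfloor$ if $t\leq T-k$, and size $1$ otherwise.
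Each non-root node takes any symbol from the set for its digit.

A \emph{round} is the string of symbols on a path from the root to a leaf, followed by $0^k$.
The graph of a labelling consists of all the transitions of all its rounds.
Let $\cF$ be the set of graphs obtained in this way.

\paragraph{Analysis.}

We first count these graphs, and then turn them into distinguishable sources.

\begin{lem}\label{lem:family}
Every graph in $\cF$ contains $0^k$, is strongly connected and is $(N,b,a)$-sparse. Moreover,
\[
\log|\cF|\geq EL-b\Psi-O(E\log B).
\]
\end{lem}
\begin{proof}
Every round leads from $0^k$ back to $0^k$, so the graph is strongly connected.
Associate with each node the context formed by the last $k$ symbols on the path to it.
Distinct internal nodes have distinct contexts, because the last symbol reveals the depth and the windows at each depth differ.
Every other vertex of the graph is the context of a leaf, shifted by fewer than $k$ zeros.
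Its last nonzero symbol lies in the block for depth $T$.
So it is not the context of an internal node, and its only successor symbol is $0$.
It follows that the out-degrees are at most $a$.
It also follows that the excess is one less than the number of leaves, and so is less than $b$.

By Equation \ref{eq:digits}, the leaves have at most $d^*2^ha^J/d_T\leq2^h\leq2W$ different contexts.
Using Equation \ref{eq:sizes}, the number of vertices is at most
\[
kL_0W+KW+H+2kW\leq BW+N-N/B\leq N .
\]

The number of non-root nodes is at most the number of edges of the graph, and so at most $E$.
By Equation \ref{eq:sizes} it is at least $KW+aH\geq E-3E/B$.
There are at least $(d/e)^p$ ways to give $p\leq d$ nodes distinct digits from a range of size $d$.
We can therefore bound the logarithm of the number of labellings from below by adding up a contribution from each node.
A node of depth $1\leq t\leq T-k$ contributes
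\[
\log\big((d_t/e)\lfloor D'/d_t\rfloor\big)\geq\log(D'/2e)\geq L-O(\log B).
\]
A node of depth $T+1-j$, where $1\leq j\leq k$, contributes at least $\kappa_j-O(\log B)$.
By Equation \ref{eq:kappa} this is at least $\lambda_j-O(\log B)$.
There are at most $ba^{1-j}+W$ nodes of that depth.
The total is thus at least
\[
(E-3E/B)L-\sum_{j=1}^k(ba^{1-j}+W)(L-\lambda_j)-O(E\log B)\geq EL-b\Psi-O(E\log B),
\]
where we used $kL\leq B$.
Finally, a graph determines its set of rounds, and hence determines the labelling up to an automorphism of the tree.
The number of automorphisms is at most the product over all nodes of the factorial of the number of children.
This is at most $a^E\leq B^E$.
\end{proof}

\begin{lem}\label{lem:fano}
Under the assumptions of Theorem \ref{thm:main},
\[
\bar R_n\geq EL-b\Psi+\frac b2\log\frac nN-O(E\log B).
\]
\end{lem}
\begin{proof}
Put $\nu:=\lfloor n/(2NB^{15})\rfloor\geq B^4$ and $g:=\lfloor\sqrt\nu/B^2\rfloor\geq1$.
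Then $\log g=\frac12\log\frac nN-O(\log B)$.
Given a graph in $\cF$, assign transition probabilities as follows.
At an active node, each of the first $a-1$ successor symbols, in a fixed order on $\cX$, receives any probability from the grid $\{(g+i)/(2ag):0\leq i<g\}$.
The last symbol receives the remainder, so all $a$ probabilities are at least $1/(2a)$.
At every other vertex the successors are equally likely.
This gives $Z:=|\cF|\,g^{(a-1)H}$ different $(N,b,a)$-sparse sources.

We claim that the source can be identified from $x_{1:n}$ with error probability at most $1/B$.
Each source emits independent, identically distributed rounds of length $T+k$, and completes at least $n/B^7$ of them.
A round passes through any given node with probability at least $2^{-h}(2a)^{-J}\geq1/(NB^8)$.
The expected number of complete rounds through that node is thus at least $2\nu$.
By the Chernoff bound, the number is below $\nu$ with probability at most $e^{-\nu/4}\leq e^{-B^2/8}$.

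Now consider the frequency of a given symbol over the first $\nu$ visits to an active node, continuing the sequence past time $n$ if necessary.
By Hoeffding's inequality, it is at least $1/(4ag)$ away from the true probability with probability at most
\[
2e^{-\nu/(8a^2g^2)}\leq2e^{-B^2/8}.
\]
There are at most $E\leq nD\leq2^B$ events of each of these two kinds.
Their total probability is at most $3\cdot2^Be^{-B^2/8}\leq1/B$.
If none of them occurs, then the transitions of $x_{1:n}$ are exactly the edges of the graph, and rounding the frequencies to the grid recovers the probabilities.
This proves the claim.

Choose one of the $Z$ sources uniformly at random.
The average expected redundancy of any coding distribution is at least the mutual information between the source and $x_{1:n}$.
By Fano's inequality, this is at least $(1-1/B)\log Z-1$.
Since $\log g\leq B$, Lemma \ref{lem:family} and Equation \ref{eq:sizes} give
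\[
\log Z\geq EL-b\Psi+\frac b2\log\frac nN-O(E\log B).
\]
The main term is at most $EB$, so the factor $1-1/B$ loses at most $E$ from this bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $x$ be $(N,b,a)$-sparse, with $N'\leq N$ contexts and excess $b'\leq b$.
Since $\Psi$ does not increase with $N$, and $L\leq N$, Theorem \ref{thm:upper} gives
\begin{equation}\label{eq:classupper}
\log\frac{\rho^*(x)}{\zeta(x)}\leq NL+b'(L-\Psi)+O(E).
\end{equation}
Next apply Equation \ref{eq:kt} in each context, using $\log n_s\leq\log\frac{an}N+\frac{n_sN}{an}$ and $\sum_sn_s=n$.
For every order-$k$ source $\mu$, this gives
\begin{equation}\label{eq:parameters}
\log\frac{\mu(x)}{\rho^*(x)}\leq\frac{b'}2\log\frac nN+O(E\log B).
\end{equation}
Maximising Equation \ref{eq:classupper} over $0\leq b'\leq b$ gives the upper bound on $\Delta_n$.
Doing the same for the sum of Equations \ref{eq:classupper} and \ref{eq:parameters} gives the upper bound on $R_n$, and $\bar R_n\leq R_n$.

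For the lower bounds, note that $EL-b\Psi=NL+b(L-\Psi)$.
Lemma \ref{lem:fano} therefore gives the claimed bound on $\bar R_n$ when the expression in square brackets is nonnegative.
Equation \ref{eq:parameters} implies $\Delta_n\geq\bar R_n-\frac b2\log\frac nN-O(E\log B)$, and hence
\[
\Delta_n\geq NL+b(L-\Psi)-O(E\log B).
\]
To handle a negative bracket, apply these two bounds to the subclass in which $b$ is replaced by $N/B$.
This subclass still satisfies Equation \ref{eq:range}.
Since $(N/B)\Psi\leq2N$, both $\bar R_n$ and $\Delta_n$ are at least $NL-O(N\log B)$.
\end{proof}

The same argument determines the space needed to store a sparse support.

\begin{cor}\label{cor:count}
Suppose that Equation \ref{eq:range} holds with $B:=akL$.
The logarithm of the number of strongly connected $(N,b,a)$-sparse subgraphs of the de Bruijn graph that have an edge leaving $0^k$ is
\[
NL+b\,[L-\Psi]^++O(E\log B).
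\]
\end{cor}
\begin{proof}
The lower bound is Lemma \ref{lem:family}, applied once with $b$ and once with $N/B$ in its place.
For the upper bound, let $G$ be such a graph, and let $\rho_G$ run the Sequential Dirichlet Estimator at each vertex over its successors in $G$.
This is a mixture of Markov chains that give positive probability to every edge of $G$.
So as $n\to\infty$, the $\rho_G$-probability of the sequences whose transitions are exactly the edges of $G$ tends to $1$.
On these sequences $\rho_G=\rho^*$.
By Equation \ref{eq:classupper}, which holds for every $n$, their total mass under $\zeta$ is eventually at least $2^{-NL-b[L-\Psi]^+-O(E)}$.
These sets of sequences are disjoint for different $G$, and the bound follows.
\end{proof}

\paragraph{Discussion.}

To compare Theorem \ref{thm:main} with Equation \ref{eq:separate}, fix $a$, $k$ and a real number $0<\gamma<k$.
Take $N=\lfloor D^\gamma\rfloor$, $b=(a-1)N$ and $n=DN$.
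The assumptions of the theorem hold for all large $D$, and
\begin{equation}\label{eq:limit}
\lim_{D\to\infty}\frac{\Delta_n}{EL}
=\max\Big\{\frac1a,\ 1-\Big(1-\frac1a\Big)\int_\gamma^ka^{-\lfloor z\rfloor}\,dz\Big\}.
\end{equation}
For integer $\gamma$, the limit is $1-a^{-\gamma}+a^{-k}$.
Table \ref{tbl:limit} lists some values.
Sharing between contexts removes a large part of the cost when there are few contexts.
Once $N\geq D$, however, no method can guarantee to remove more than a fraction $1/a$ of it in this limit, and the removable fraction decays geometrically with $\log N/\log D$.

\begin{table}[t!]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & $\gamma=\frac12$ & $\gamma=1$ & $\gamma=\frac32$ & $\gamma=2$ & $\gamma=3$\\
\hline\hline
$a=2$ & 0.500 & 0.531 & 0.656 & 0.781 & 0.906\\
$a=4$ & 0.376 & 0.751 & 0.845 & 0.938 & 0.985\\
$a=8$ & 0.438 & 0.875 & 0.930 & 0.984 & 0.998\\
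\hline
\end{tabular}
\caption{\small The unavoidable fraction of the term $EL$ for $k=5$, evaluated from Equation \ref{eq:limit}.}
\label{tbl:limit}
\end{table}

We have not optimised the constants.
Theorem \ref{thm:upper} holds for every alphabet, but the assumptions of Theorem \ref{thm:main} require a very large one.
The table gives limits, and should not be read as a prediction for byte-sized alphabets.

\section{Conclusion}

This paper has determined how far the sub-alphabet cost of Sparse Sequential Dirichlet Coding can be reduced in a fixed-order context model over a large alphabet.
A simple back-off coder saves $\Psi$ bits per free parameter on every sequence, up to $O(E+L)$ bits in total.
In the range covered by Theorem \ref{thm:main}, no coder has a worst-case overhead that is smaller by more than $O(\log B)$ bits per transition.
Two cases remain open: small alphabets, where our error term is as large as the main term, and sequences so short that a typical transition occurs only a bounded number of times.

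\begin{thebibliography}{12}

\bibitem[Bowe et~al.(2012)]{boss12}
A.~Bowe, T.~Onodera, K.~Sadakane, and T.~Shibuya.
\newblock Succinct de Bruijn graphs.
\newblock In \emph{Workshop on Algorithms in Bioinformatics}, pages 225--235, 2012.

\bibitem[Chikhi et~al.(2014)]{chikhi14}
R.~Chikhi, A.~Limasset, S.~Jackman, J.~T. Simpson, and P.~Medvedev.
\newblock On the representation of de Bruijn graphs.
\newblock arXiv:1401.5383, 2014.

\bibitem[Cleary and Witten(1984)]{cw84}
J.~G. Cleary and I.~H. Witten.
\newblock Data compression using adaptive coding and partial string matching.
\newblock \emph{IEEE Transactions on Communications}, 32(4):396--402, 1984.

\bibitem[Davisson(1983)]{davisson83}
L.~D. Davisson.
\newblock Minimax noiseless universal coding for Markov sources.
\newblock \emph{IEEE Transactions on Information Theory}, 29(2):211--215, 1983.

\bibitem[Hutter(2013)]{hutter13}
M.~Hutter.
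\newblock Sparse adaptive Dirichlet-multinomial-like processes.
\newblock In \emph{Conference on Learning Theory}, 2013. arXiv:1305.3671.

\bibitem[Kneser and Ney(1995)]{kn95}
R.~Kneser and H.~Ney.
\newblock Improved backing-off for $m$-gram language modeling.
\newblock In \emph{International Conference on Acoustics, Speech, and Signal Processing}, pages 181--184, 1995.

\bibitem[Krichevsky and Trofimov(1981)]{kt81}
R.~Krichevsky and V.~Trofimov.
\newblock The performance of universal encoding.
\newblock \emph{IEEE Transactions on Information Theory}, 27(2):199--207, 1981.

\bibitem[Moffat(1990)]{moffat90}
A.~Moffat.
\newblock Implementing the PPM data compression scheme.
\newblock \emph{IEEE Transactions on Communications}, 38(11):1917--1921, 1990.

\bibitem[Rissanen(1984)]{rissanen84}
J.~Rissanen.
\newblock Universal coding, information, prediction, and estimation.
\newblock \emph{IEEE Transactions on Information Theory}, 30(4):629--636, 1984.

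\bibitem[Tatwawadi et~al.(2018)]{tjw18}
K.~S. Tatwawadi, J.~Jiao, and T.~Weissman.
\newblock Minimax redundancy for Markov chains with large state space.
\newblock arXiv:1805.01355, 2018.

\bibitem[Tjalkens et~al.(1993)]{tsw93}
T.~J. Tjalkens, Y.~M. Shtarkov, and F.~M.~J. Willems.
\newblock Sequential weighting algorithms for multialphabet sources.
\newblock In \emph{6th Joint Swedish-Russian International Workshop on Information Theory}, 1993.

\bibitem[Veness and Hutter(2012)]{vh12}
J.~Veness and M.~Hutter.
\newblock Sparse Sequential Dirichlet Coding.
\newblock arXiv preprint, June 2012.

\end{thebibliography}

\end{document}
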